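# Universal Positional Allocation with More Task Types and without Look-Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider allocating a sequence of $n=km$ tasks, in the given order, to agents that can run $m$ tasks each. A task costs the value of its type times a nondecreasing function of its position on its agent. Huang showed that with two task types, one allocation to $k$ agents is optimal for all positional functions and all values at once. His algorithm needs to look ahead. We call an allocation *universal* if it costs no more than the $k$-agent optimum under every nondecreasing positional function and all values that respect the order of the types. We ask how many agents universality requires. For $k\ge2$ and $c\ge 2$ types, in the worst case over $m$, the offline answer is exactly $(c-1)(k-1)+1$. Online, we give a simple universal algorithm that on every input uses no more agents than any other deterministic universal online algorithm. It needs exactly $\lceil 3k/2\rceil$ agents in the worst case for two types, and $\Theta(c+k/c)$ more than the offline number in general. For two types, $k$ agents suffice online if the positions of the optimum are stretched by a factor $e$, and no smaller constant works for all $k$.

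## 1 Introduction

Suppose a device has $k$ identical batteries, each able to power $m$ loads, and a sequence of $n=km$ loads arrives. A battery wastes more energy as it discharges. If load $t$ has type $w_t$ and is the $p_t$-th load of its battery, the total waste is modeled by

$$\mathrm{COST}_{f,v}=\sum_{t=1}^n f(p_t)\,v(w_t), \tag{1}$$

where $f$ is nondecreasing and $v(i)$ is the intrinsic cost of type $i$. Minimizing (1) is the *positional allocation* problem of Huang [10].

Huang solved the problem for two types, and observed that his allocation depends neither on $f$ nor on the two values. This is useful, because the wear curve of an agent is rarely known. But the property is fragile in two ways, both visible for $k=2$ and $m=3$.

First, it fails for three types. In the sequence $3\,2\,2\,3\,1\,1$, we can put both tasks of type 3 in position 1. We can also put the first four tasks in positions at most 2. We cannot do both.

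Second, it needs knowledge of the future. If a sequence starts with $2\,2$, these two tasks must be separated, since all later tasks may have type 1. If it continues with $1\,2\,2\,1$, they should have been kept together.

In this paper we ask how many spare agents repair these two failures. Call an allocation *universal* if it costs no more than the $k$-agent optimum for all nondecreasing $f$ and $v$. Let $k\ge2$, and take the worst case over $m$ and over the sequence. Online algorithms are deterministic. We prove the following.

- Offline, $c\ge2$ types need exactly $(c-1)(k-1)+1$ agents (Theorem 1). Huang's result is the case $c=2$.
- Online, a first-fit rule with suitable deadlines is universal. On every sequence it uses the fewest agents of all universal online algorithms (Theorem 2).
- For two types, the rule needs exactly $\lceil 3k/2\rceil$ agents (Theorem 3). So look-ahead is worth exactly $\lceil k/2\rceil$ agents.
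- For $c$ types, look-ahead is worth $\Theta(c+k/c)$ agents (Theorem 4). As types are added, its worth first falls, to order $\sqrt k$, and then rises again.
- For two types and no spare agents, the rule matches an optimum whose agents wear $e$ times as fast. The constant $e$ is best possible as $k\to\infty$ (Theorem 5).

For $c\ge3$ we determine the worth of look-ahead only up to a constant factor.

### 1.1 Connections with Related Work

Scheduling on parallel machines that must respect a common order was studied by Bosman, Frascaria, Olver, Sitters and Stougie [7]. They gave a constant-factor approximation for weighted completion time and a QPTAS for unit jobs. These results are offline and concern one known objective.

Berger, Rouhani and Schröder [6] minimize the number of machines when the jobs have a fixed order and given deadlines. They show that first fit is optimal for unit jobs, and we use this as Lemma 4(a). Our problem has no deadlines in its input. We show that online universality forces particular deadlines, and most of the work is to find how many agents those deadlines can require.

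Comparing an online algorithm with an optimum that has fewer resources is a standard approach [11], and extra machines in load balancing are studied in [3]. Simultaneous guarantees for many objectives are usually expressed through majorization [8, 9] or all norms [2]. For online restricted assignment, such guarantees lose a logarithmic factor.

The closest online problem is load balancing on a linear hierarchy of servers. Bar-Noy, Freund and Naor [5] showed that $e$ is the optimal ratio for the maximum load with fractional or unit jobs. We take from them the idea of filling machines up to a multiple of the current optimum, and the harmonic instance behind the lower bound in Theorem 5. Averaging over windows of ratio $e$ also appears in speed scaling [4]. In our problem no hierarchy is given. One arises because cheap tasks use up agents, and the algorithm and the optimum lose their agents at different moments. This difference affects the answer: it accounts for the rounding up in $\lceil 3k/2\rceil$.

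Finally, allocations to $k$ agents are closely related to rectangular standard Young tableaux. The bound in Lemma 1(a) is the rank function of a shifted matroid, of the kind Ardila [1] associates with tableaux.

## 2 Preliminaries

Throughout, $k\ge2$, $c\ge2$ and $n=km$. The input is a word $w\in[c]^n$, where $w_t$ is the type of task $t$. *Block* $r$ consists of the tasks $(r-1)m+1,\dots,rm$. When $c=2$, we call type 1 *light* and type 2 *heavy*.

**Definition 1.** An *allocation* assigns each task to one of the agents $1,2,\dots$, with at most $m$ tasks per agent. The *load* of an agent at time $t$ is the number of its tasks among $1,\dots,t$. The *position* $p_t$ of task $t$ is the load of its agent at time $t$.

The functions $f:[m]\to\mathbb R_{\ge0}$ and $v:[c]\to\mathbb R_{\ge0}$ are always nondecreasing. Let $\mathrm{OPT}_{f,v}$ be the minimum of (1) over allocations to $k$ agents. For $\gamma\ge1$, put $f_\gamma(p)=f(\min\{m,\lceil\gamma p\rceil\})$.

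**Definition 2.** An allocation is *$\gamma$-universal* if $\mathrm{COST}_{f,v}\le \mathrm{OPT}_{f_\gamma,v}$ for all $f$ and $v$. It is *universal* if it is 1-universal. An algorithm is $\gamma$-universal if its output on every word is.

**Universal Allocation Problem.** Let $K_{\rm off}(c,k)$ be the least $K$ such that, for every $m$, every word has a universal allocation to at most $K$ agents. An *online* algorithm knows $c,k,m$ and assigns task $t$ as a function of $w_1,\dots,w_t$. Let $K_{\rm on}(c,k)$ be the least $K$ such that, for every $m$, some universal online algorithm never uses more than $K$ agents. We want to determine these two numbers.

We remark that [10] states its problem for decreasing $f$ and obtains the increasing case by reversing the word. Reversal is not available online, and we work with nondecreasing $f$ only.

**Counting Early Positions.** For $S\subseteq[n]$, write $S(\theta)=|S\cap[\theta]|$. Given an allocation, let $N_j(S)$ be the number of tasks of $S$ in positions at most $j$. Put $S_i=\{t:w_t\ge i\}$ and $v(0)=0$. Summation by parts gives

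$$\begin{aligned}\mathrm{COST}_{f,v}&=\sum_{i=1}^c\big(v(i)-v(i-1)\big)\sum_{t\in S_i}f(p_t),\\ \sum_{t\in S}f(p_t)&=f(m)|S|-\sum_{j<m}\big(f(j+1)-f(j)\big)N_j(S).\end{aligned}\tag{2}$$

So we want every $N_j(S_i)$ to be large. For $j\in[m]$, define

$$\rho_j(S)=\min_{r\in[k]}\big\{S((r-1)m+j)+(k-r)j\big\}.$$

**Lemma 1.** *Let $S\subseteq[n]$.*

*(a) Every allocation to $k$ agents has $N_j(S)\le\rho_j(S)$ for all $j$.*

*(b) Some allocation to $k$ agents has $N_j(S)=\rho_j(S)$ for all $j$.*

Part (b) is an explicit form of Huang's theorem. Since [10] only sketches one step of its argument, Appendix A.1 gives a full proof. The proofs of the other lemmas are also in the appendix.

**Lemma 2.** *An allocation is universal if and only if $N_j(S_i)\ge\rho_j(S_i)$ for all $2\le i\le c$ and $j\in[m]$.*

The *depth* $D(S)$ is the least $j\in[m]$ such that some allocation to $k$ agents puts all of $S$ in positions at most $j$. It is monotone under inclusion. By Lemma 1, for $j\in[m]$,

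$$D(S)\le j\iff\text{for all } r\in[k],\text{ at most }(k-r)j\text{ tasks of }S\text{ come after time }(r-1)m+j.\tag{3}$$

The cases $r=1$ and $r=k$ give

$$|S|\le k\,D(S),\qquad \max S\le(k-1)m+D(S).\tag{4}$$

**The Offline Problem.** The top type can be eliminated by moving a suitable suffix of its tasks to $k-1$ new agents. Conversely, suppose the types arrive in increasing order and in rapidly shrinking groups. Then each type needs $k-1$ agents that the earlier types have hardly used. Appendix A.3 turns these two observations into the following theorem.

**Theorem 1.** *For all $c,k\ge2$, $\;K_{\rm off}(c,k)=(c-1)(k-1)+1$.*

## 3 The Algorithm

When task $t$ arrives, an online algorithm must allow for the possibility that all later tasks have type 1. In that case, task $t$ may go no deeper than the optimum needs to go for the tasks of its type or higher. This suggests the *deadline*

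$$d_t=\begin{cases}m&\text{if }w_t=1,\\ D(S_{w_t}\cap[t])&\text{if }w_t\ge2,\end{cases}$$

and the *stretched deadline* $\delta_t=\min\{m,\lceil\gamma d_t\rceil\}$. Both depend only on $w_1,\dots,w_t$. Both are nondecreasing along the tasks of any one type.

> **Algorithm 1** (with parameter $\gamma\ge1$)
>
> Set $j_1\gets m$, and $j_i\gets1$ for $2\le i\le c$. For $t=1,\dots,n$:
>
> 1. Let $i=w_t$. While condition (3) fails for $S=S_i\cap[t]$ and $j=j_i$, increase $j_i$ by one.
> 2. Set $\delta_t\gets\min\{m,\lceil\gamma j_i\rceil\}$.
> 3. Assign task $t$ to the first agent whose load is less than $\delta_t$.

Unless stated otherwise, $\gamma=1$. The next lemma shows that online, the deadlines capture universality exactly.

**Lemma 3.**

*(a) An allocation with $p_t\le\delta_t$ for all $t$ is $\gamma$-universal.*

*(b) Every $\gamma$-universal online algorithm has $p_t\le\delta_t$ for all words and all $t$.*

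*(c) Let $c=2$, $C\ge1$, $v=(0,1)$ and $f(p)=(Cn+1)^p$. Every online algorithm with $\mathrm{COST}_{f,v}\le C\cdot\mathrm{OPT}_{f,v}$ on all words has $p_t\le d_t$ for all words and all $t$.*

By (c), our lower bound on the number of agents for two types holds even for one known cost function and a prescribed competitive ratio.

**Lemma 4.** *On every word, Algorithm 1 has the following properties.*

*(a) ([6, Theorem 1]) It uses the fewest agents among all allocations with $p_t\le\delta_t$ for all $t$.*

*(b) At every time, the loads are nonincreasing in the index of the agent.*

*(c) A task $t$ of type 1 goes to the first agent that is not full. This agent has index at most $\lceil t/m\rceil$.*

*(d) At any time $t\le rm$, agent $r$ has load at least $t-(r-1)m-|S_2|$.*

Algorithm 1 tests condition (3) at most $n+cm$ times. Each test takes $O(k)$ operations from the prefix counts $S_i(\theta)$, which cost $O(cn)$ to maintain. Together with Lemmas 3 and 4(a), this proves the following.

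**Theorem 2.** *For every $\gamma\ge1$, Algorithm 1 is a $\gamma$-universal online algorithm using $O((k+c)n)$ arithmetic operations. On every word, it uses no more agents than any other $\gamma$-universal online algorithm.*

## 4 Number of Agents Used by Algorithm 1

By Theorem 2, $K_{\rm on}(c,k)$ is the largest number of agents that Algorithm 1 ever uses. In this section we bound this number.

**Two Types.** The basic idea is to trace back why a task was pushed to a distant agent. The result is a set of heavy tasks whose deadlines are controlled by the loads they create.

**Lemma 5.** *Let $c=2$ and $\gamma\ge1$, and suppose Algorithm 1 assigns a heavy task $t$ to agent $K+1$. Let $0\le q<K$. Let $\theta_{q+1}\le\dots\le\theta_K=t$ be times such that agent $r$ holds no light task at time $\theta_r$. Then there are integers $b_{q+1},\dots,b_K\ge0$ and a set $X\subseteq[t]$ of heavy tasks such that:*

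*(i) $X$ consists of $t$ and, for each $q<r\le K$, the first $b_r$ tasks of agent $r$, which all arrive by time $\theta_r$;*

*(ii) for each $q<r\le K$, every $s\in X$ with $s\le\theta_r$ has $\delta_s\le b_r$.*

By (3), few tasks of $X$ arrive late. So many arrive early, and this makes the numbers $b_r$ large. Summing over $r$ gives the upper bound.

**Lemma 6.** *For $c=2$, Algorithm 1 uses at most $\lceil3k/2\rceil$ agents.*

The matching word starts every block with the same number of heavy tasks. For odd $k$, a few light tasks inside the first group force one more agent.

**Lemma 7.** *For $c=2$ and $m\ge(k+1)k^3$, Algorithm 1 uses at least $\lceil3k/2\rceil$ agents on some word.*

Lemmas 6 and 7 give the exact value.

**Theorem 3.** *For all $k\ge2$, $\;K_{\rm on}(2,k)=\lceil3k/2\rceil$.*

**More Types.** Each type reaches at most $k$ agents beyond the types below it. As type 1 uses up agents, it pushes the higher types forward. The push weakens from one type to the next, and this produces the term $k/c$.

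**Lemma 8.** *Algorithm 1 uses at most $ck$ agents, and at most $K_{\rm off}(c,k)+2c+5k/c$ agents.*

The term $c$ has a different source. Online, each new type can be made to occupy $k$ further agents rather than $k-1$.

**Lemma 9.**

*(a) For some $m$ and some word, Algorithm 1 uses at least $(c-1)k+1$ agents.*

*(b) For some $m$ and some word, it uses at least $K_{\rm off}(c,k)+\frac1e\lfloor\frac{k-1}c\rfloor$ agents.*

Combining these two lemmas with Theorem 1 gives the following.

**Theorem 4.** *For all $c,k\ge2$,*

$$\max\Big\{c-1,\ \frac1e\Big\lfloor\frac{k-1}c\Big\rfloor\Big\}\ \le\ K_{\rm on}(c,k)-K_{\rm off}(c,k)\ \le\ 2c+\frac{5k}c .$$

*In particular, the difference is $\Theta(c+k/c)$, with absolute constants.*

The worst cases above take $m$ large. If instead $m$ is fixed and the number of types is unrestricted, the gap is much wider.

**Proposition 1.** *Fix $k\ge2$ and $m$, and allow any number of types. Every word has a universal allocation to at most $(k+1)(1+\ln m)$ agents, and some word needs at least $(k-1)\ln(1+\frac m{k-1})$. Every universal online algorithm uses at least $(k-1)m+1$ agents on some word.*

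**No Spare Agents.** Finally, we return to two types and stretch the deadlines instead of adding agents.

**Lemma 10.** *For $c=2$ and $\gamma=e$, Algorithm 1 uses only $k$ agents.*

**Lemma 11.** *Let $c=2$ and $1\le\gamma<e$. For every sufficiently large $k$, there are $m$ and a word on which Algorithm 1 uses more than $k$ agents.*

Theorem 2 turns these lemmas into our last result.

**Theorem 5.** *For two types, Algorithm 1 with $\gamma=e$ uses $k$ agents and has $\mathrm{COST}_{f,v}\le\mathrm{OPT}_{f_e,v}$ for all nondecreasing $f$ and $v$. For no constant $\gamma<e$ do $\gamma$-universal online algorithms with $k$ agents exist for all $k$ and $m$.*

For example, if $f(p)/p$ is nonincreasing, then $f_e\le3f$. So for two types the algorithm is 3-competitive for all such $f$ simultaneously.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

(a) There are $kj$ slots with position at most $j$. It suffices to show that the first $(r-1)m+j$ tasks fill at least $rj$ of them. This is clear if $r$ agents have load at least $j$ at that time. Otherwise, at most $(r-1)(m-j)$ of these tasks have position above $j$, and at least $rj$ remain.

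(b) We use induction on $k$, starting from the trivial case $k=1$. For $k\ge2$ and $0\le j\le m$, let

$$G(j)=\min_{2\le r\le k}\{S((r-1)m+j)-(r-1)j\}.$$

Then $G$ is nonincreasing, and $\rho_j(S)=(k-1)j+\min\{S(j),G(j)\}$. Let $a$ be the largest number in $\{0,\dots,m\}$ with $G(a)\ge S(a)$. For $j\le a$ we have $G(j)\ge S(a)$. For $j>a$ we have
$$G(j)\le G(a+1)\le S(a+1)-1\le S(a).$$

Give agent 1 the tasks $1,\dots,a$ and the next $m-a$ tasks outside $S$. To see that these exist, suppose $a<m$. Since $G(a+1)\le S(a)$, there is $r\ge2$ such that the $(r-1)m+1$ tasks following $a$ include at most $(r-1)(a+1)$ tasks of $S$. So they include at least $(r-1)(m-a-1)+1\ge m-a$ other tasks.

Renumber the remaining tasks in order, and let $S'$ be what remains of $S$. Suppose the first $\theta$ remaining tasks include one outside $S$. That task follows all tasks of agent 1, so these $\theta$ tasks and those of agent 1 form $[\theta+m]$. In all cases, therefore,

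$$S'(\theta)\ge\min\{\theta,\ S(\theta+m)-S(a)\}.$$

Substitute this into the definition of $\rho_j(S')$ for $k-1$ agents, and use $(r-1)m+j\ge rj$. By induction, the other agents can achieve, for all $j$ at once,

$$N_j(S')\ge(k-1)j+\min\{0,\,G(j)-S(a)\}.$$

Agent 1 contributes $S(\min\{j,a\})$. The total is at least $(k-1)j+S(j)$ for $j\le a$, and at least $(k-1)j+G(j)$ for $j>a$. Both are at least $\rho_j(S)$. ∎

### A.2 Proof of Lemma 2

An agent with $\ell\le m$ tasks has $\min\{\ell,j\}\ge\ell j/m$ of them in positions at most $j$. So every allocation has

$$N_j(S_1)\ge kj,\tag{5}$$

with equality for allocations to $k$ agents. Sufficiency now follows from (2) and Lemma 1(a).

For necessity, let $v$ be the indicator of the types at least $i$, and let $f$ be the indicator of the positions above $j$. The cost is $|S_i|-N_j(S_i)$. By Lemma 1, the optimum is $|S_i|-\rho_j(S_i)$. ∎

### A.3 Proof of Theorem 1

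**Upper bound.** The case $c=2$ follows from Lemmas 1 and 2. Let $c\ge3$ and $S=S_c$. Let $a$ be the largest number in $\{0,\dots,m\}$ with $|S|-S(a)\ge(k-1)a$, and put $P=S\setminus[a]$. If $a<m$, maximality gives $|P|\le(k-1)(a+1)$. If $a=m$, then $|P|\le(k-1)m$.

Deal $P$ round-robin to $k-1$ new agents. This fills their first $a$ positions, and uses no position above $\min\{m,a+1\}$.

Form a word with $c-1$ types by changing the tasks of $P$ to type 1 and the other tasks of $S$ to type $c-1$. By induction, it has a universal allocation to at most $(c-2)(k-1)+1$ agents. Remove $P$ from this allocation, which increases no position, and add the new agents. We check the condition of Lemma 2.

- Let $j\le a$. The tasks $1,\dots,j$ are outside $P$ and have positions at most $j$. So $N_j(S_i)\ge S_i(j)+(k-1)j\ge\rho_j(S_i)$.
- Let $j>a$. All of $S_c$ has position at most $j$. For $2\le i<c$, we have $N_j(S_i)\ge|P|+\rho_j(S_i\setminus P)\ge\rho_j(S_i)$.

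**Lower bound.** Put
$$h=k-1,\qquad M=h(h+ck)+1,\qquad L_i=M^{c+1-i},\qquad \Delta_i=L_i-L_{i+1}=L_i(1-1/M).$$
We use the following counting fact here and in A.10.

*Fact.* Consider an allocation to at most $ck$ agents, at some time. Let $Z$ be a set of agents with load at least $B$. Suppose at least $Q$ of the tasks so far lie outside $Z$, in positions at most $B$. Then at least $|Z|+Q/B-ck/M$ agents have load at least $B/M$.

Indeed, the agents with load below $B/M$ hold at most $ckB/M$ of these tasks in total. Every other agent holds at most $B$ of them.

Take $m\ge(h+ck)L_2$. End block 1 with a group of $h\Delta_i$ tasks of type $i$ for each $i=2,\dots,c$, in this order. All other tasks have type 1. Since $|S_i|\le hL_i$, (3) gives $D(S_i)\le L_i$. So a universal allocation puts all of $S_i$ in positions at most $L_i$. We may assume that it uses at most $ck$ agents.

Let $z_i$ be the number of agents with load at least $L_{i+1}$ just after the group of type $i$. For $i=1$, count just before the group of type 2. By the choice of $m$, we have $z_1\ge1$. The group of type $i$ avoids the agents counted by $z_{i-1}$. The Fact with $B=L_i$ gives

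$$z_i\ge z_{i-1}+h-(h+ck)/M.$$

By integrality, $z_i\ge z_{i-1}+h$. Hence $z_c\ge1+(c-1)h$. ∎

### A.4 Proof of Lemma 3

(a) Fix $i\ge2$ and $j$. Let $U$ consist of the earliest $\rho_j(S_i)$ tasks of $S_i$. The number of tasks of $U$ after time $\theta=(r-1)m+j$ is
$$\max\{0,\rho_j(S_i)-S_i(\theta)\}\le(k-r)j.$$
So $D(U)\le j$, and each $t\in U$ has $d_t\le D(S_i\cap[t])\le j$. Thus at least $\rho_j(S_i)$ tasks of $S_i$ have deadline at most $j$.

Let $p^*_t$ be the positions in any allocation to $k$ agents. By Lemma 1(a) and summation by parts as in (2),

$$\sum_{t\in S_i}f(p_t)\le\sum_{t\in S_i}f_\gamma(d_t)\le\sum_{t\in S_i}f_\gamma(p_t^*).$$

For $i=1$, the inequality between the outer sums follows from (5) and $f\le f_\gamma$. Now apply (2).

(b) There is nothing to prove if $w_t=1$. Otherwise, change all tasks after $t$ to type 1. This does not change $p_t$. Let $v$ be the indicator of the types at least $w_t$, and let $f$ be the indicator of the positions above $\delta_t$. Then $f_\gamma(p)=0$ for $p\le d_t$, so $\mathrm{OPT}_{f_\gamma,v}=0$ by the definition of $d_t$. Hence $f(p_t)=0$.

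(c) Let $t$ be heavy, and make the same change to the word. Then $C\cdot\mathrm{OPT}_{f,v}\le Cn\,f(d_t)$. If $p_t>d_t$, task $t$ alone costs more than this. ∎

### A.5 Proof of Lemma 4

(b) A task $t$ goes to agent $r>1$ only if agent $r-1$ has load at least $\delta_t$ and agent $r$ has load less than $\delta_t$. So the order of the loads is preserved.

(c) This holds because $\delta_t=m$.

(d) At least $t-|S_2|$ tasks of type 1 have arrived, and by (c) they lie on agents $1,\dots,r$. The first $r-1$ agents hold at most $(r-1)m$ of them.

(a) For completeness, we give an exchange argument. Let $x$ be an allocation to agents $1,\dots,K$ that meets the stretched deadlines. Let $t$ be the first task on which it differs from Algorithm 1. Say the algorithm chooses agent $a$ and $x$ chooses agent $b$, so $b>a$. Write $\ell_a,\ell_b$ for the current loads in $x$. By (b), $\ell_b\le\ell_a+1$ just after $t$.

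Give $t$ to $a$ instead, so that the two loads are $\ell_a+1$ and $\ell_b-1$. Then copy $x$ until one of the following happens.

- We have $\ell_b=\ell_a+1$. From then on, copy $x$ with the names $a$ and $b$ exchanged.
- The allocation $x$ gives a task to $a$ while $\ell_b\le\ell_a$. Give this task to $b$. The loads now agree with those of $x$, and we copy $x$ from then on.

No task after $t$ moves to a higher position, and only agents $1,\dots,K$ are used. Repeating the exchange turns $x$ into the output of Algorithm 1. ∎

### A.6 Proof of Lemma 5

Start with $X=\{t\}$, and process $r=K,K-1,\dots,q+1$. If $X\cap[\theta_r]$ is empty, put $b_r=0$. Otherwise, let $s_r$ be its latest task and put $b_r=\delta_{s_r}$. Task $s_r$ lies beyond agent $r$, so agent $r$ received at least $b_r$ tasks before $s_r$. They are heavy because $s_r\le\theta_r$. Add the first $b_r$ of them to $X$. This gives (i).

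A task added at a step $r'\le r$ precedes $s_{r'}$, which is already in $X\cap[\theta_r]$. So from step $r$ onwards, the set $X\cap[\theta_r]$ either stays empty or keeps $s_r$ as its latest task. Since $\delta$ is nondecreasing along the heavy tasks, (ii) follows. ∎

### A.7 Proof of Lemma 6

Suppose task $t$ goes to agent $K+1$, where $K\ge k$. It is heavy by Lemma 4(c). Put $J=d_t$ and $\theta_r=\min\{t,(r-1)m+J\}$. By (4), $\theta_r=t$ for $r\ge k$.

Agent $k$ holds no light task at time $t$. Otherwise the first $k-1$ agents would be full and agent $k$ would have load at least $J$ before $t$. This would give $t>(k-1)m+J$, contradicting (4). Agents beyond $k$ never hold light tasks.

Let $q$ be the largest $r$ such that agent $r$ holds a light task at time $\theta_r$, or $q=0$ if there is none. Then $q<k$. Apply Lemma 5, and put $N=|X|=1+\sum_r b_r$. Note that $D(X)\le J$.

First we show

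$$N\le(k-q+1)J.\tag{6}$$

For $q=0$ this follows from (4). For $q\ge1$, the first $q-1$ agents are full at time $\theta_q$, and they hold no task of $X$. So at most $J$ tasks of $X$ have arrived by then. By (3), at most $(k-q)J$ arrive later.

Next let $q<r\le k$. By (4), at most $kb_r$ heavy tasks have deadline at most $b_r$. So (ii) gives $X(\theta_r)\le kb_r$. By (3), at most $(k-r)J$ tasks of $X$ arrive after $\theta_r$. Hence
$$b_r\ge\frac{N-(k-r)J}{k}.$$
For $r>k$, applying (ii) to $t$ gives $b_r\ge J$. Summing over $r$,

$$N>\frac{k-q}kN-\frac{(k-q)(k-q-1)}{2k}J+(K-k)J.$$

With (6), this yields

$$K-k<\frac{q(k-q+1)}k+\frac{(k-q)(k-q-1)}{2k}=\frac{k-1}2+\frac{q(3-q)}{2k}\le\frac k2,$$

because $q(3-q)\le2\le k$. So $K<3k/2$, that is, $K+1\le\lceil3k/2\rceil$. ∎

### A.8 Proof of Lemma 7

Put $L=k^2$ and $J=kL$. Let each block start with $J$ heavy tasks and continue with light tasks.

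The heavy tasks of the first $r$ blocks have depth at most $rL$. Indeed, for an index $r'\le r$, condition (3) reads
$$(r-r'+1)kL-rL\le(k-r')rL,$$
which is equivalent to $(r'-1)(k-r)\ge0$. For $r'>r$ it is trivial. In particular, all heavy tasks have deadline at most $J$.

By Lemma 4(d), agent $r\le k$ has load at least $m-kJ\ge J$ at the end of block $r$. It receives no heavy task afterwards, so it holds at most $rL$ heavy tasks. The first $k$ agents therefore hold at most $(k+1)J/2$ of the $kJ$ heavy tasks. Any other agent holds at most $J$. So at least $(k-1)/2$ further agents are used, which settles the case of even $k$.

For odd $k\ge3$, make the $k$ tasks $J-L+1,\dots,J-L+k$ light. The deadlines of the remaining heavy tasks do not increase, so the bounds on the individual agents still hold. Two of them improve.

*Agent 1.* The first $J-L$ tasks have $d_t=\lceil t/k\rceil$, so agent 1 receives $L-k$ of them. The $k$ light tasks then raise its load to $L$. It receives no further heavy task, so it holds only $L-k$.

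*Agent 2.* Put $j=2L-1$, and note that $j\le J-L$. The first two blocks contain $2J-k=kj$ heavy tasks. Exactly $(k-1)j$ of them come after time $j$, and $J-j\le(k-2)j$ come after time $m+j$. By (3), their depth is at most $j$. So agent 2 holds at most $2L-1$ heavy tasks.

The number of heavy tasks has dropped by $k$, while the bound for the first $k$ agents has dropped by $k+1$. Hence more than $(k-1)/2$ further agents are used. ∎

### A.9 Proof of Lemma 8

Let $R_i(s)$ be the last agent that holds a task of type at most $i$ at time $s$, or $0$ if there is none. By Lemma 4(c), $R_1(s)\le\lceil s/m\rceil$.

Suppose a task $t\le s$ of type $i\ge2$ lies on agent $R_{i-1}(s)+a$, with $a\ge1$. Each of the $a-1$ agents in between holds at least $d_t$ tasks of $S_i\cap[t]$. By (4), $(a-1)d_t+1\le kd_t$, so $a\le k$. Therefore

$$R_i(s)\le R_{i-1}(s)+k,\qquad R_i(s)\le(i-1)k+\lceil s/m\rceil.\tag{7}$$

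In particular, at most $ck$ agents are used.

Put $g_i=R_i(n)-(i-1)k$, so that $k\ge g_1\ge\dots\ge g_c$.

*Claim.* If $i\ge2$ and $g_i\ge2$, then $g_{i-1}-g_i+1>(g_i-2)^2/(2k)$.

To prove this, put $\omega=g_{i-1}-g_i\le k-2$ and $y=R_{i-1}(n)$. The agent $R_i(n)=y+k-\omega$ lies beyond $y$, so it holds a task $t$ of type $i$. Let $J=d_t$ and $S=S_i\cap[t]$. Let $X\subseteq S$ be the set of tasks on agents $y+1,\dots,y+k-\omega$ at time $t$. Then $|X|>(k-\omega-1)J$.

Let $\omega<r<g_{i-1}$ and $s=\min\{t,rm\}$. By (3), at most $(k-r)J$ tasks of $X$ arrive after $s$. So at least $(r-\omega-1)J$ have arrived by time $s$, and they lie on at most $k$ agents beyond $y$.

The agent $(i-2)k+r+1$ has index at most $y$. By Lemma 4(b), its load at time $s$ is at least $(r-\omega-1)J/k$. By (7), all its tasks at that time belong to $S$. These agents are distinct for distinct $r$, and they hold no task of $X$. Hence

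$$kJ\ge|S|>(k-\omega-1)J+\frac Jk\sum_{a=0}^{g_i-2}a,$$

which proves the claim.

Put $u_i=g_i-2$. The number of agents used is $R_c(n)=K_{\rm off}(c,k)+c+u_c$. If $u_c<2\sqrt k$, we are done, since $2\sqrt k\le c+k/c$.

Otherwise $2\sqrt k\le u_i\le k$ for all $i$, and the claim gives $u_{i-1}\ge u_i+u_i^2/(4k)$. Thus

$$\frac1{u_i}-\frac1{u_{i-1}}\ge\frac1{4k+u_i}\ge\frac1{5k}.$$

Since $1/u_1\ge1/k$, summing gives $u_c\le5k/c$. ∎

### A.10 Proof of Lemma 9

(a) Within block 1, only the index $r=1$ matters in (3), and all tasks of type 1 go to agent 1. So the run of Algorithm 1 on a prefix of length at most $m$ does not depend on $m$. We may therefore build a prefix first and choose $m$ afterwards.

We prove the following by induction on $i\in[c]$. For every $B\ge1$, every prefix can be extended by tasks of types at most $i$ so that agent $(i-1)k+1$ has load at least $B$. The case $i=c$ then gives (a).

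The case $i=1$ is clear. For $i\ge2$, let $T$ be the current length, $y=(i-2)k+1$ and $A=ckB$. Extend the prefix in four steps.

1. Using types below $i$, raise the load of agent $y$ to at least $T+A$.
2. Append $A$ tasks of type $i$. Let $J$ be the length of the prefix now.
3. Using types below $i$, raise the load of agent $y$ to at least $J$.
4. Append $(k-1)J$ tasks of type $i$.

After step 2 we have $|S_i|\le T+A\le J$. By (3), the tasks of step 2 have deadlines at most $T+A$, and those of step 4 have deadlines at most $J$. By Lemma 4(b), they all go beyond agent $y$.

Agents $y+1,\dots,y+k-1$ take at most $(k-1)J$ of them. So at least $A$ lie on agent $y+k$ or beyond. At most $ck$ agents are used, so by Lemma 4(b) agent $y+k$ has load at least $B$.

(b) Use $h,M,L_i,\Delta_i$ from A.3. Put $a=\lfloor h/c\rfloor$. If $a=0$ the statement follows from Theorems 1 and 2, so assume $a\ge1$. Take $m$ large, and build the word as follows.

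- End block 1 with a *first group* of $ah\Delta_i$ tasks of type $i$ for each $i=2,\dots,c$, in this order.
- End block $a+1$ with a *second group* of $(h-a)h\Delta_i$ tasks of type $i$ for each $i=2,\dots,c$, in this order.
- Give all other tasks type 1.

The first groups contain at most $ahL_i$ tasks of $S_i$, and the second groups at most $(k-a-1)hL_i$. By (3), the deadlines of type $i$ are at most $aL_i$ in its first group and at most $hL_i$ in its second group.

Let $z_i$ count the agents with load at least $aL_{i+1}$ just after the first group of type $i$. Let $y_i$ count the agents with load at least $hL_{i+1}$ just after the second group of type $i$. For $i=1$, count just before the corresponding group of type 2. By Lemma 4(b), each counted set is an initial segment of the agents. By Lemma 4(d), $z_1\ge1$ and $y_1\ge a+1$. As in A.3, the Fact with $B=aL_i$ gives $z_i\ge1+(i-1)h$.

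Put $\eta_i=y_i-1-(i-1)h$, so $\eta_1\ge a$. Suppose $\eta_{i-1}\ge0$. The second group of type $i$ avoids the first $y_{i-1}$ agents. The first group avoids the first $1+(i-2)h$ agents, and puts at most $aL_i$ tasks on any agent. So at least $h^2\Delta_i-\eta_{i-1}aL_i$ tasks of type $i$ lie beyond agent $y_{i-1}$. The Fact with $B=hL_i$ gives

$$y_i\ge y_{i-1}+h-\frac ah\,\eta_{i-1}-\frac{h+ck}M.$$

The last fraction is less than $1/h$, and all other terms are multiples of $1/h$. So it can be dropped, and $\eta_i\ge(1-a/h)\eta_{i-1}\ge(1-1/c)\eta_{i-1}$. Hence $\eta_c\ge a(1-1/c)^{c-1}\ge a/e$. At least $y_c=K_{\rm off}(c,k)+\eta_c$ agents are used. ∎

### A.11 Proof of Proposition 1

Rank the tasks by nonincreasing type. When the first $a$ ranks have been allocated, give the next $\lceil(a+1)/k\rceil$ ranks, or all that remain, to a new agent. The task of rank $b$ then has position at most $\lceil b/k\rceil$. So $N_j(S_i)\ge\min\{|S_i|,kj\}\ge\rho_j(S_i)$, and the allocation is universal.

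After $k$ agents we have $a=k$. Until the tasks run out, each further agent multiplies $a$ by at least $1+1/k\ge e^{1/(k+1)}$. So at most $k+\lceil(k+1)\ln m\rceil$ agents are used.

For the offline lower bound, let $w_t=t+1$ for $t\le m$, and $w_t=1$ afterwards. By (3) and Lemma 2, a universal allocation gives task $m+1-a$ a position at most $\lceil a/(k-1)\rceil$, for each $a\in[m]$. On any one agent, the last of these tasks has the smallest bound, and this bound is at least their number. So the reciprocals of the bounds sum to at most 1 on each agent. The number of agents is therefore at least

$$\sum_{a=1}^m\frac1{\lceil a/(k-1)\rceil}\ge\sum_{a=1}^m\frac{k-1}{a+k-2}\ge(k-1)\ln\Big(1+\frac m{k-1}\Big).$$

Online, let $w_t=t+1$ for all $t$. Then $d_t=D(\{t\})=1$ for $t\le(k-1)m+1$, and Lemma 3(b) applies. ∎

### A.12 Proof of Lemma 10

Suppose $t$ is the first task assigned to agent $k+1$. Then $\delta_t<m$, since otherwise $km$ tasks would precede $t$. So $t$ is heavy, and $\delta_s\ge e\,d_s$ for all heavy $s\le t$. As in A.7, agent $k$ holds no light task at time $t$.

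Let $\theta_r$ be the last time in $\{0,\dots,t\}$ at which agents $r,\dots,k$ hold no light task. Apply Lemma 5 with $q=0$ and $K=k$. Define the *class* of $s\in X$ as the number of $r\in[k]$ with $s\le\theta_r$. It lies in $[k]$, and it is at least $y$ exactly when $s\le\theta_{k+1-y}$.

Let $n_u$ be the number of tasks of class $u$, with $n_u=0$ for $u>k$, and put $\beta_y=b_{k+1-y}$. By (i), $\sum_u n_u=1+\sum_y\beta_y$. We will contradict this.

*Claim.* For $y\in[k]$ and every integer $u\ge y$,

$$n_y+\dots+n_u\le\Big(u+\frac u{u+1}\Big)\frac{\beta_y}e.\tag{8}$$

Let $Y$ be the set of tasks counted on the left, and assume it is nonempty. Let $j=\max_{s\in Y}d_s$. Then $D(Y)\le j$, and $j\le\beta_y/e$ by (ii). If $u\ge k$, then $|Y|\le kj$ by (4), and we are done.

Otherwise put $r=k-u$. All tasks of $Y$ come after $\theta_r$, so by (i) they lie beyond agent $r$. Task $\theta_r+1$ is light and goes to an agent with index at least $r$. So the first $r-1$ agents are full before any task of $Y$ arrives.

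Put $T=(r-1)m+j$. By (3), at most $uj$ tasks of $Y$ arrive after $T$. Suppose some arrive by time $T$. Then at time $T$ the agents from $r$ onwards hold $j$ tasks altogether.

Task $t$ is not one of these early tasks of $Y$. Indeed, if $t\in Y$, then $j=d_t$ and agent $r$ has load at least $j$ before $t$, so $t>T$. The early tasks therefore lie on the $u$ agents $r+1,\dots,k$. None of these agents has a higher load than agent $r$, so at time $T$ they hold at most $uj/(u+1)$ tasks together. This proves the claim.

Now let $2\le y\le k$ and let $z\in(y,y+1]$ be real. By (8) with $u=\lfloor ez\rfloor-1$,

$$\frac1z\sum_{u:\ z\le u+1\le ez}n_u\le\beta_y.$$

Integrating over $z$ and summing over $y$ gives

$$\sum_{u=1}^k n_u\min\Big\{1,\ \ln\frac{u+1}2\Big\}\le\beta_2+\dots+\beta_k.\tag{9}$$

The coefficient of $n_u$ is 1 for $u\ge5$. For $u=1,2,3,4$ it falls short of 1 by at most $1$, $0.6$, $0.31$ and $0.09$, respectively. Add the instances of (8) with $y=1$ and $u=1,2,3,4$, using the weights $0.4$, $0.29$, $0.22$ and $0.09$. This gives

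$$n_1+0.6\,n_2+0.31\,n_3+0.09\,n_4\le\Big(0.4\cdot\tfrac32+0.29\cdot\tfrac83+0.22\cdot\tfrac{15}4+0.09\cdot\tfrac{24}5\Big)\frac{\beta_1}e\le\beta_1,$$

since the bracket is less than $2.64$. Adding this to (9) yields $\sum_u n_u\le\sum_y\beta_y$, a contradiction. ∎

### A.13 Proof of Lemma 11

We adapt the harmonic instance of [5]. Let $L=k!$ and $m=(k+3)L$. For $r\le k-2$, start block $r$ with $L/(k-r)$ heavy tasks. All other tasks are light. Writing $H_a$ for the harmonic numbers, there are $L(H_{k-1}-1)\le kL$ heavy tasks.

For $r'\le r\le k-2$, the number of heavy tasks in blocks $r',\dots,r$ is at most

$$L\ln\frac{k-r'}{k-r-1}\le(k-r')\,\frac L{e(k-r-1)},$$

because $\ln x\le x/e$. By (3), the heavy tasks of the first $r$ blocks have deadlines at most $\lceil L/(e(k-r-1))\rceil$. Their stretched deadlines are at most $\gamma L/(e(k-r-1))+4$, and also at most $3L$.

By Lemma 4(d), agent $r$ has load at least $3L$ at the end of block $r$, so it receives no heavy task afterwards. Thus agent $r\le k-2$ holds at most $\gamma L/(e(k-r-1))+4$ heavy tasks. Agents $k-1$ and $k$ hold at most $\gamma L/e+4$ each. If only $k$ agents are used, then

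$$H_{k-1}-1\le\frac\gamma e\,(H_{k-2}+2)+\frac{4k}{k!}.$$

Since $\gamma<e$, this fails for all large $k$. ∎
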